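# Width Amplifies Label Noise: Lower Bounds for SGD-trained Neural Networks on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Frei, Cao and Gu proved that online SGD on a one-hidden-layer leaky ReLU network, of any width and from any initialization, reaches classification error $\tilde O(\alpha^{-1}\sqrt{\mathsf{OPT}})$. Here $\alpha$ is the leak and $\mathsf{OPT}$ is the error of the best halfspace. We determine how far this guarantee can be improved. For standard Gaussian inputs and width $m\ge4$, the worst-case error is $\tilde\Theta(\sqrt{\min\{m,1/\alpha\}\,\mathsf{OPT}})$, capped at one. For a fixed leak $\alpha<1$ it is exactly $\Theta(\mathsf{OPT}^{1/2}\log^{1/4}(1/\mathsf{OPT}))$, although logistic regression achieves $\tilde O(\mathsf{OPT})$ on the same inputs. The lower bounds come from strict local minima of the population loss, and the square root is needed even for labels arbitrarily close to random classification noise. For wide networks with a small leak, arbitrarily little noise can hold SGD near chance level.

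## 1 Introduction

Few guarantees for neural network training are indifferent to both the size of the network and its starting point. When such a guarantee is weaker than what is known for linear models, the loss may come from the proof or from the network. Can a hidden layer make gradient descent more sensitive to label noise? Can adding neurons make it worse?

We answer these questions for the guarantee of Frei, Cao and Gu (2021a). Given a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$, write

$$\mathsf{OPT}=\min_{\|v\|=1}\mathbb P_{\mathcal D}\big(y\ne\operatorname{sgn}\langle v,x\rangle\big).$$

They showed that, for sub-exponential and anti-concentrated inputs, some iterate of SGD has expected error $\tilde O(\alpha^{-1}\sqrt{\mathsf{OPT}})$. We prove that for Gaussian inputs and roughly balanced output signs, the best guarantee valid for all initializations and all the step sizes they allow is

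$$\tilde\Theta\Big(\min\Big\{1,\ \sqrt{\min\{m,1/\alpha\}\cdot\mathsf{OPT}}\Big\}\Big).$$

One consequence concerns the square root. For linear models it disappears when the input density is smooth (Ji et al., 2022). For networks it remains under the Gaussian density, already with four neurons in the plane, and for every $\alpha<1$.

The other consequence concerns width. The bound of Frei, Cao and Gu does not involve $m$, but the worst-case error grows roughly like $\sqrt m$ until $m$ reaches $1/\alpha$. The same corrupted labels push on every neuron, and different neurons can balance this push by making errors in different regions. Only the leak limits how many times the same noise is paid for.

### 1.1 Related Work

Under isotropic log-concave marginals, halfspaces can be learned to error $O(\mathsf{OPT})$ by localization (Awasthi et al., 2017) or with a non-convex loss (Diakonikolas et al., 2020). The latter paper also shows that convex losses over linear predictors incur $\Omega(\mathsf{OPT}\sqrt{\log(1/\mathsf{OPT})})$ on Gaussian inputs. We borrow its idea of placing noise in the tails. Frei et al. (2021b) proved an $\tilde O(\sqrt{\mathsf{OPT}})$ bound for logistic regression, and Ji et al. (2022) matched it on a specially built density. Long and Servedio (2010) showed that random classification noise can defeat convex losses when the marginal is unrestricted.

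For separable data and the hinge loss, leaky ReLU networks with one hidden layer have no spurious local minima (Brutzkus et al., 2018; Laurent and von Brecht, 2018). Spurious minima are known in many other settings (Safran and Shamir, 2018; Yun et al., 2019; Christof and Kowalczyk, 2022; Zimmermann et al., 2026). Ding et al. (2019) construct them by fixing the weights and then solving for the labels. We do the same, under the constraint that the labels stay close to a halfspace.

Our constructions pass through the gated linear networks of Fiat et al. (2019). Writing a gated unit as a difference of two neurons is the cone decomposition of Mishkin et al. (2022). We also use the behavior of bias-free networks under $x\mapsto-x$, studied by Zhang et al. (2024).

## 2 Problem Description and Results

### 2.1 Notation

Norms are Euclidean for vectors and Frobenius for matrices. The standard normal density is $\varphi$, the sigmoid is $s(z)=1/(1+e^{-z})$, and $y^*=\operatorname{sgn}(x_1)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise, which may change between lines. Tildes hide logarithmic factors. Null sets are ignored.

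### 2.2 Problem Setup

The network is

$$f_x(W)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad \sigma(z)=\max(\alpha z,z),\qquad 0<\alpha<1,$$

with fixed $a_j=\pm m^{-1/2}$ and the convention $\sigma'(0)=1$. Note that $\|\nabla f_x(W)\|\le\|x\|$. Let $m_0$ be the number of $a_j$ with the less frequent sign. For random signs, $m_0\ge m/4$ except with probability $2e^{-m/8}$.

The loss is the cross-entropy $\ell(z)=\log(1+e^{-z})$. Put $L(W)=\mathbb E\,\ell(yf_x(W))$ and $\mathrm{err}(W)=\mathbb P(yf_x(W)\le0)$. Online SGD draws a fresh sample at each step and sets

$$W^{(t+1)}=W^{(t)}+\eta_t\,s\big(-y_tf_{x_t}(W^{(t)})\big)\,y_t\nabla f_{x_t}(W^{(t)}).$$

With $p(x)=\mathbb P(y=1\mid x)$, the mean stochastic gradient is

$$\nabla L(W)=\mathbb E\big[(s(f_x(W))-p(x))\nabla f_x(W)\big].\tag{2.1}$$

Our main lower bound starts from the following noise model.

**Definition 2.1.** A *noise profile* is a nondecreasing function $\rho:[0,\infty)\to[0,1]$. Under $\mathcal D_\rho$, the input is $x\sim N(0,I_d)$ and the label $y^*$ is flipped with probability $\rho(|x_1|)$. The *strength* of $\rho$ is $\nu=\mathbb E[|x_1|\rho(|x_1|)]$.

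Since $\rho$ is nondecreasing, the flipped mass is at most $\nu/\mathbb E|x_1|\le2\nu$.

**Example 2.2.**

1. Random classification noise at rate $\varepsilon$ has strength $\sqrt{2/\pi}\,\varepsilon$.
2. *Tail noise* of mass $\varepsilon\le1/2$ flips every label with $|x_1|>t$, where $\mathbb P(|x_1|>t)=\varepsilon$. Its strength is $\nu(\varepsilon):=2\varphi(t)=\Theta(\varepsilon\sqrt{\log(1/\varepsilon)})$. This is the largest value of $\mathbb E[|x_1|\mathbf 1_E]$ over events $E$ of probability at most $\varepsilon$.

**Definition 2.3.** A matrix $W^*$ with nonzero rows is a *trap of level $\beta$* for $\mathcal D$ if there are $\mu,R>0$ such that every $W$ with $\|W-W^*\|\le R$ satisfies

$$\mathrm{err}(W)\ge\beta\qquad\text{and}\qquad\langle\nabla L(W),W-W^*\rangle\ge\mu\|W-W^*\|^2 .$$

For Gaussian inputs, integrating along rays shows that a trap is a strict local minimum of $L$. It also confines SGD.

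**Proposition 2.4.** Let $\mathcal D$ have marginal $N(0,I_d)$ and a trap $W^*$ of level $\beta$. There is $\eta_*>0$ such that for every $W^{(0)}$ within $R/2$ of $W^*$, all nonincreasing positive step sizes, and every $T\ge1$,

$$\mathbb P\Big(\min_{t\le T}\mathrm{err}(W^{(t)})<\beta\Big)\le3\sum_{t<T}e^{-\eta_*/\eta_t}.$$

The proof is in Appendix B. With a small constant step size, every iterate is therefore bad for a time exponential in $1/\eta$. If $\eta_t\le\eta_*/(2\log(t+t_0))$ with $t_0\ge2$, then with probability at least $1-3/(t_0-1)$ no iterate is ever good.

### 2.3 Main Results

**Theorem 2.5.** For every $\bar\alpha<1$ there is $c>0$ such that the following holds. Let $\alpha\le\bar\alpha$ and $m_0\ge2$, and let $\rho$ have strength $0<\nu\le c$. Put

$$\kappa=\min\{m_0,\,1/\alpha,\,1/\nu\},$$

and let $d\ge\max\{2,\log_2\kappa\}$. For every $\delta>0$ there is a distribution with marginal $N(0,I_d)$, within total variation distance $\delta$ of $\mathcal D_\rho$, that has a trap of level

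$$\frac{c\,\sqrt{\kappa\nu}}{\log^5(2\kappa)}.$$

The level does not depend on $\delta$. All but an arbitrarily small part of the noise may thus be random classification noise.

To match this bound we sharpen the upper bound of Frei, Cao and Gu in both the leak and the width.

**Theorem 2.6.** Let the unit vector $v^*$ attain $\mathsf{OPT}$. Suppose that $\mathbb E\|x\|^2\le B_X^2$, that $\langle v^*,x\rangle$ has density at most $U$, and that

$$\mathbb E\big[|\langle v^*,x\rangle|\,\mathbf 1(y\ne\operatorname{sgn}\langle v^*,x\rangle)\big]\le\nu$$

for some $\nu>0$. Let $\kappa_+=\min\{m+1,1/\alpha\}$ if $x$ and $-x$ have the same law, and $\kappa_+=1/\alpha$ otherwise. For every $W^{(0)}$, every constant step size $\eta\le B_X^{-2}$, and every $T\ge T_0:=\lceil\eta^{-1}(48\nu^{-2}+8\|W^{(0)}\|\nu^{-1})\rceil$,

$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}(W^{(t)})\le\mathsf{OPT}+4\sqrt{U\kappa_+\nu}.$$

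Let $\mathsf{Worst}(\varepsilon)$ be the supremum of $\min_{t<T_0}\mathbb E\,\mathrm{err}(W^{(t)})$, where $T_0$ is computed with $\nu=\nu(\varepsilon)$. The supremum is over all dimensions $d$, distributions with marginal $N(0,I_d)$ and $\mathsf{OPT}\le\varepsilon$, initializations, and constant step sizes $\eta\le1/d$.

**Corollary 2.7 (Worst-case error on Gaussian inputs).** Let $\alpha\le\bar\alpha<1$ and $m_0\ge\max\{2,m/4\}$, and put $\kappa=\min\{m,1/\alpha,1/\nu(\varepsilon)\}$. With $c$ depending only on $\bar\alpha$, for all $\varepsilon\le c$,

$$\frac{c\sqrt{\kappa\varepsilon}\,\log^{1/4}(1/\varepsilon)}{\log^5(2\kappa)}\le\mathsf{Worst}(\varepsilon)\le C\sqrt{\kappa\varepsilon}\,\log^{1/4}(1/\varepsilon).$$

In particular, if either $\alpha$ or $m$ is fixed, then $\mathsf{Worst}(\varepsilon)=\Theta(\varepsilon^{1/2}\log^{1/4}(1/\varepsilon))$.

*Proof.* The upper bound follows from Theorem 2.6, Example 2.2 and $\mathrm{err}\le1$. For the lower bound, apply Theorem 2.5 to tail noise of mass $\varepsilon/2$, with $\delta=\varepsilon/2$. The strength lies in $[\nu(\varepsilon)/2,\nu(\varepsilon)]$, so the two values of $\kappa$ agree within a factor of four. Start SGD at the trap and let $\eta\to0$. Then $T_0e^{-\eta_*/\eta}\to0$, and Proposition 2.4 applies. ∎

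The same lower bound holds for any horizon polynomial in $1/\eta$, including the one used by Frei, Cao and Gu. Our last result shows that their guarantee fails entirely in the ReLU limit.

**Theorem 2.8.** For every $\varepsilon\in(0,1/2)$ there is $k_0$ such that, whenever $\min\{m_0,d,1/\alpha\}\ge k_0$, some distribution with marginal $N(0,I_d)$ and $\mathsf{OPT}\le\varepsilon$ has a trap of level $1/2-\varepsilon$.

### 2.4 Comparisons with Related Work

The closest lower bound is the $\Omega(\sqrt{\mathsf{OPT}})$ bound of Ji et al. (2022) for logistic regression. Their input density depends on $\mathsf{OPT}$, is discontinuous, and is not log-concave. They also prove that logistic regression has error $O(\mathsf{OPT}\log(1/\mathsf{OPT}))$ on Gaussian inputs. Theorem 2.5 therefore gives a polynomial separation between the network and the linear model. We know of no earlier square-root lower bound for these networks on Gaussian inputs, and of none that grows with the width or the inverse leak.

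Brutzkus et al. (2018) exhibit bad local minima for ReLU networks on separable samples. These rely on examples at which every neuron is inactive, and any positive leak removes them. Our minima are strict and have positive leak. The errors responsible for the factor $\sqrt\kappa$ occur at points where some neuron is active.

## 3 Proof of the Main Results

We first freeze the activation pattern, which makes the problem convex. We show that any optimum of the frozen problem becomes a trap after an arbitrarily small change of the labels. It then suffices to choose patterns whose optimum classifies badly.

Two standard facts are used.

* **(F1)** Suppose finite convex functions on an open convex set converge pointwise to a finite function with a unique minimizer. Then they eventually have minimizers, and these converge to it. This holds because the convergence is locally uniform (Rockafellar, 1970, Theorem 10.8).
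* **(F2)** Suppose three functions are continuous on a box in $\mathbb R^3$, and the $i$-th is positive on one face orthogonal to the $i$-th axis and negative on the opposite face. Then they have a common zero. This is the Poincaré–Miranda theorem (see Kulpa, 1997).

Fix nonzero, pairwise non-parallel vectors $u_1,\dots,u_q$, called *gates*. We identify a gate $u$ with the form $\langle u,x\rangle$, and call it *open* when this form is positive. A *gated predictor* is a function

$$h_\theta(x)=\sum_{i}\sigma'(\langle u_i,x\rangle)\langle\theta_i,x\rangle=\alpha\sum_i\langle\theta_i,x\rangle+(1-\alpha)\sum_{i\text{ open}}\langle\theta_i,x\rangle .\tag{3.1}$$

We write $h_\theta=\langle\theta,\Phi\rangle$, where $\Phi_i(x)=\sigma'(\langle u_i,x\rangle)x$. These features are linearly independent:

$$h_\theta=0\text{ almost everywhere}\quad\Longrightarrow\quad\theta=0.\tag{3.2}$$

Indeed, near a point of $u_i^\perp$ lying on no other gate hyperplane, the two linear pieces of $h_\theta$ differ by $(1-\alpha)\langle\theta_i,x\rangle$.

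Call $h_\theta$ *stationary* for a distribution if $\mathbb E[(s(h_\theta)-p)\Phi]=0$. Define the *residual* $r=s(-y^*h_\theta)$. If $y^*$ is flipped with probability $\varrho(x)$, then $s(h_\theta)-p=-y^*(r-\varrho)$. So stationarity means

$$\mathbb E\big[(r-\varrho)\,y^*\sigma'(\langle u,x\rangle)\,x\big]=0\quad\text{for every gate }u.\tag{3.3}$$

Under $\mathcal D_\rho$, the function $\varrho\,y^*x$ is even, and $\sigma'(z)+\sigma'(-z)=1+\alpha$ for $z\neq0$. Hence (3.3) becomes

$$\mathbb E\big[r\,y^*\sigma'(\langle u,x\rangle)\,x\big]=\tfrac{1+\alpha}2\,\nu\,e_1\quad\text{for every gate }u.\tag{3.4}$$

The right side is the same for each gate, however many gates there are.

**Lemma 3.1.** Let $\mathcal D_0$ have marginal $N(0,I_d)$ with $d\ge2$. Let $h_\theta$ be stationary for $\mathcal D_0$ and have $q\le m_0$ gates. For every $\delta\in(0,1)$, some $\mathcal D$ with the same marginal, within total variation distance $\delta$ of $\mathcal D_0$, has a trap of level $\mathbb P_{\mathcal D_0}(yh_\theta<0)-\delta$.

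*Proof.* **Step 1: the weights.** Partition the neurons into groups $I_1,\dots,I_q$, each containing both signs. Choose $\lambda_j>0$ and $v_j\in\mathbb R^d$ with

$$\sum_{j\in I_i}a_j\lambda_j=0,\qquad\sum_{j\in I_i}a_jv_j=\theta_i.$$

For large $\Lambda$ and $j\in I_i$, choose $w_j^*$ within $1/\Lambda$ of $\Lambda\lambda_ju_i+v_j$, so that the $w_j^*$ are nonzero and pairwise non-parallel. Let

$$S=\{x:\ |\langle u_i,x\rangle|\le\Lambda^{-1/2}\|x\|\text{ for some }i\}.$$

As $\Lambda\to\infty$, the set $S$ decreases to a null set.

Suppose $\Lambda$ is large, $x\notin S$ and $\|W-W^*\|\le1$. Then $\langle w_j,x\rangle$ has the sign of $\langle u_i,x\rangle$ for all $j\in I_i$. Consequently

$$\nabla_{w_j}f_x(W)=a_j\Phi_i(x),\qquad f_x(W^*)=h_{\theta'}(x),\tag{3.5}$$

where $\theta_i'=\sum_{j\in I_i}a_jw_j^*\to\theta_i$.

**Step 2: the labels.** Let $p_0(x)=\mathbb P_{\mathcal D_0}(y=1\mid x)$, and put $p_1=(1-\delta/4)p_0+(\delta/4)s(h_\theta)$. Then $\mathbb E[(s(h_\theta)-p_1)\Phi]=0$, and $p_1$ is bounded away from $0$ and $1$ on the unit ball $\mathbb B$. Define $\mathcal D$ by

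$$p(x)=\begin{cases}s(f_x(W^*)),&x\in S,\\ p_1(x)+\mathbf 1_{\mathbb B}(x)\langle\vartheta,\Phi(x)\rangle,&x\notin S,\end{cases}$$

where $\vartheta$ solves

$$\mathbb E[\mathbf 1_{\mathbb B\setminus S}\Phi\Phi^\top]\,\vartheta=\mathbb E[\mathbf 1_{S^c}(s(h_{\theta'})-p_1)\Phi].$$

As $\Lambda\to\infty$, the matrix tends to a positive definite limit by (3.2) and homogeneity, and the right side tends to zero. So $\vartheta\to0$. For large $\Lambda$ we therefore have $0\le p\le1$ and $\mathbb E|p-p_0|\le\delta/2$.

Also $f_x(W^*)\to h_\theta(x)$ almost everywhere. By Fatou's lemma we may fix $\Lambda$ so large that

$$\mathbb P_{\mathcal D}(yf_x(W^*)<0)>\mathbb P_{\mathcal D_0}(yh_\theta<0)-\delta.$$

By Fatou's lemma again, this inequality persists for $W$ in a neighborhood of $W^*$.

**Step 3: stability.** Let $W=W^*+\Delta$ with $\|\Delta\|\le1$. We have $\mathbb E[(s(f_x(W^*))-p)\nabla f_x(W)]=0$. Indeed, the integrand vanishes on $S$, and its integral over $S^c$ vanishes by (3.5) and the choice of $\vartheta$. Subtracting this from (2.1) gives

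$$\langle\nabla L(W),\Delta\rangle=\mathbb E\big[\big(s(f_x(W))-s(f_x(W^*))\big)\langle\nabla f_x(W),\Delta\rangle\big].$$

The integrand is bounded by $\|x\|^2\|\Delta\|^2$, and for almost every $x$ the map $W\mapsto f_x(W)$ is linear near $W^*$. Thus, along any sequence with $\Delta\to0$ and $\Delta/\|\Delta\|\to E$,

$$\frac{\langle\nabla L(W),\Delta\rangle}{\|\Delta\|^2}\to\mathbb E\big[s'(f_x(W^*))\langle\nabla f_x(W^*),E\rangle^2\big].$$

The limit is positive by (3.2), applied to the gates $w_1^*,\dots,w_m^*$. Compactness of the unit sphere now gives $\mu$ and $R$. ∎

The first pattern has two gates. It creates a thin sector next to the true boundary in which the loss is raised, and the optimum tilts in response.

**Lemma 3.2.** For every $\bar\alpha<1$ there is $c>0$ such that, if $\alpha\le\bar\alpha$, $0<\nu\le c$ and $d\ge2$, some predictor with two gates satisfies (3.4) and $\mathbb P(y^*h_\theta<0)\ge c\sqrt\nu$.

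*Proof.* Put $\gamma=\sqrt\nu$ and $\chi=(1-\alpha)/(1+\alpha)$. Use the gates $x_1$ and $\gamma x_2-x_1$. Both are open on $Q=\{0<x_1<\gamma x_2\}$, both are closed on $-Q$, and exactly one is open elsewhere. Take $\theta_1=\theta_2=(Ae_1/\gamma+Be_2)/(1+\alpha)$ with $A>0$. Then

$$h_\theta=\omega\cdot(Ax_1/\gamma+Bx_2),$$

where $\omega$ equals $1+\chi$ on $Q$, $1-\chi$ on $-Q$, and $1$ elsewhere. Substituting $(x_1,x_2)=(\gamma t,v)$, define

$$J_{\gamma,\chi}(A,B)=A+\gamma^{-1}\mathbb E\,\ell(y^*h_\theta)=A+\iint\ell\big(\omega\operatorname{sgn}(t)(At+Bv)\big)\varphi(\gamma t)\varphi(v)\,dt\,dv .$$

At a minimizer, $\mathbb E[r\omega y^*x]=\nu e_1$; the coordinates beyond the second vanish by independence. So the two left sides of (3.4) have the correct sum. Their difference is an integral over the complement of $Q\cup-Q$. On that set $ry^*x$ is even and the difference of the two factors $\sigma'$ is odd, so the integral vanishes. Every minimizer therefore satisfies (3.4).

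In the variables $(t,v)$ we have $Q=\{0<t<v\}$. The double integral makes sense for all $\gamma,\chi\in[0,1]$, and is continuous in them by dominated convergence. The function $J_{0,\chi}$ is strictly convex on $(0,\infty)\times\mathbb R$, and

$$J_{0,\chi}(A,B)\ge A+c\int_1^\infty\!\!\int_0^1\ell(At-|B|v)\,dv\,dt.$$

Its sublevel sets are thus compact, and it has a unique minimizer $(A^*,B^*)$.

The derivative in $B$ at $B=0$ would vanish if $\omega$ were identically one. Subtracting that case and integrating over $t$ gives

$$\partial_BJ_{0,\chi}(A,0)=\frac{\varphi(0)}A\int_0^\infty v\varphi(v)\big[\ell((1+\chi)Av)+\ell((1-\chi)Av)-2\ell(Av)\big]dv .$$

For $\chi>0$ this is positive by strict convexity of $\ell$. Hence $B^*\ne0$.

If the lemma failed, there would be a sequence with $\gamma\to0$ and $\chi$ converging in $[\frac{1-\bar\alpha}{1+\bar\alpha},1]$, along which every two-gate solution of (3.4) has $\mathbb P(y^*h_\theta<0)=o(\gamma)$. By (F1), minimizers of $J_{\gamma,\chi}$ eventually exist and tend to $(A^*,B^*)$. Since $\omega>0$, they satisfy

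$$\frac{\mathbb P(y^*h_\theta<0)}\gamma=\frac{\arctan(\gamma|B|/A)}{\pi\gamma}\to\frac{|B^*|}{\pi A^*}>0,$$

a contradiction. ∎

The second pattern gives each of many gates a private region in which to err. Write $x=(x_1,x_2,\zeta)$, with $\zeta=(x_3,x_4,z)$ and $z\in\mathbb R^n$, and let $k=2^{n-1}$. Call $\xi\in\{\pm1\}^n$ even or odd according to its number of negative entries. We use:

* $2k$ *even gates*, $x_3+\langle\xi,z\rangle/n$ and $x_4+\langle\xi,z\rangle/n$, for even $\xi$;
* $k$ *odd gates*, $(x_3+x_4)/2+\langle\xi,z\rangle/n$, for odd $\xi$.

Let $N$ and $M$ be the numbers of open even and odd gates. The odd gates will receive coefficients of the wrong sign. The next lemma, proved in Appendix A, shows that the even gates can outweigh them except on $\{N=0,M=1\}$.

**Lemma 3.3.** For $n\ge2$ and standard Gaussian $\zeta$:

1. $M\le\max\{1,nN\}$.
2. $\mathbb P(N=0)\ge c$, $\ \mathbb P(N=1)\ge cn^{-2}$, and $\mathbb P(N=0,M=1)\ge cn^{-4}$.
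3. $\mathbb E[\mathbf 1(M\ge1)/(1+N)]\le Cn^{-4}$.

**Lemma 3.4.** Let $n$ exceed an absolute constant, let $d\ge n+4$, and let $0<\alpha,\nu\le1/(kn^5)$. Some predictor with $3k+2$ gates satisfies (3.4) and $\mathbb P(y^*h_\theta<0)\ge c\sqrt{k\nu/n^5}$.

*Proof.* Unused coordinates contribute zero to (3.4), so assume $d=n+4$.

**Step 1: the predictor.** Consider parameters in the box

$$\sqrt k\le K\le n^3\sqrt k,\qquad1\le g\le n^3,\qquad\sqrt\nu\le\gamma\le1.$$

All estimates below are uniform on this box. Add two *wedge gates* $\pm x_1+\gamma x_2$. Both are open on $Q_+=\{|x_1|<\gamma x_2\}$, and both are closed on $Q_-=-Q_+$. On $Q_0=\{|x_1|>\gamma|x_2|\}$, only the one with sign $y^*$ is open. These three events are independent of $\zeta$.

For a vector $b$ supported on the $\zeta$ coordinates, set

$$(1-\alpha)\theta_u=\begin{cases}Ke_1/\gamma\pm b&\text{for the wedge gates},\\ ge_1/\gamma&\text{for even gates},\\ -ge_1/(2n\gamma)&\text{for odd gates}.\end{cases}$$

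By (3.1),

$$y^*h_\theta=\begin{cases}H|x_1|/\gamma&\text{on }Q_-,\\ (H+K)|x_1|/\gamma+\langle b,\zeta\rangle&\text{on }Q_0,\\ (H+2K)|x_1|/\gamma&\text{on }Q_+,\end{cases}$$

where

$$H=H_0+g\Big(N-\frac M{2n}\Big),\qquad H_0=\frac\alpha{1-\alpha}\Big(2K+2kg-\frac{kg}{2n}\Big).$$

For large $n$ we have $2n^2\le K\le k$, so $0<H_0\le8\alpha kg<g/(2n)$. Lemma 3.3(1) then gives

$$\tfrac12gN\le H\le g(N+1)\ \text{ if }N\ge1,\qquad|H|\le K/2\ \text{ if }N=0.\tag{3.6}$$

Moreover $H<0$ on $\{N=0,M=1\}$. Hence, for any $b$,

$$\mathbb P(y^*h_\theta<0)\ge\mathbb P(Q_-)\,\mathbb P(N=0,M=1)\ge c\gamma n^{-4}.\tag{3.7}$$

**Step 2: the choice of $b$.** Put $X=(H+K)|x_1|/\gamma$, so that $X\ge K|x_1|/(2\gamma)$. Let $b$ minimize $\mathbb E[\mathbf 1_{Q_0}\ell(X+\langle b,\zeta\rangle)]$. This function is strictly convex and coercive. So $b$ is unique, is continuous in $(K,g,\gamma)$ by (F1), and satisfies

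$$\mathbb E[r\zeta\mathbf 1_{Q_0}]=0.\tag{3.8}$$

On $Q_0$, the tangent inequality for $\ell$ at $X+\langle b,\zeta\rangle$ gives $\ell(X/2)\ge r\,(X/2+\langle b,\zeta\rangle)$. Taking expectations and using (3.8),

$$\frac K{4\gamma}\mathbb E[r|x_1|\mathbf 1_{Q_0}]\le\mathbb E\big[e^{-K|x_1|/(4\gamma)}\mathbf 1_{Q_0}\big]\le C\gamma\int_0^\infty te^{-Kt/4}dt\le\frac{C\gamma}{K^2}.$$

Therefore

$$F_0:=\gamma^{-2}\mathbb E[r|x_1|\mathbf 1_{Q_0}]\le CK^{-3}\le\frac C{kn^6}.\tag{3.9}$$

**Step 3: reduction to three equations.** The residual $r$ is invariant under $x_1\mapsto-x_1$. So for even and odd gates, the components of (3.4) orthogonal to $e_1$ vanish. For the wedge gates these components are $\pm\frac{1-\alpha}2\mathbb E[r\,(x_2,\zeta)\mathbf 1_{Q_0}]$. They vanish by (3.8), and because $r\mathbf 1_{Q_0}$ is even in $x_2$.

The $e_1$ component of the left side of (3.4) is $\gamma^2(\alpha F+(1-\alpha)F_u)$, where

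$$F=\gamma^{-2}\mathbb E[r|x_1|],\qquad F_u=\gamma^{-2}\mathbb E[r|x_1|\mathbf 1(u\text{ open})].$$

Consider the group generated by swapping $x_3$ with $x_4$ and by changing an even number of signs in $z$. It preserves $N$ and $M$. By uniqueness it fixes $b$, and so it preserves $r$. It is transitive on the even gates and on the odd gates. The reflection in $x_1$ exchanges the wedge gates.

Thus $F_u$ takes one value on each type of gate, which we denote by $F_{\rm w}$, $F_{\rm e}$ and $F_{\rm o}$. Condition (3.4) reduces to

$$F_{\rm w}-F_{\rm o}=0,\qquad F_{\rm e}-F_{\rm o}=0,\qquad\gamma^2\big(\alpha F+(1-\alpha)F_{\rm o}\big)-\tfrac{1+\alpha}2\nu=0.\tag{3.10}$$

The three left sides are continuous on the box.

**Step 4: estimates.** Define

$$\psi(\lambda)=\gamma^{-2}\mathbb E\big[|x_1|\,s(-\lambda|x_1|/\gamma)\mathbf 1_{Q_\pm}\big]=2\int_0^\infty t\,s(-\lambda t)\,\varphi(\gamma t)\,\mathbb P(x_2>t)\,dt.$$

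This function is decreasing and at most $C$ on $\mathbb R$. For $\lambda\ge0$,

$$c(1+\lambda)^{-2}\le\psi(\lambda)\le C(1+\lambda)^{-2}.$$

The lower bound comes from $t\le1/(1+\lambda)$, and the upper bound from $s(-\lambda t)\le e^{-\lambda t}$.

Put $\Psi=\psi(H)+\psi(H+2K)$, which lies between $\psi(H)$ and $2\psi(H)$. Then $F=\mathbb E\Psi+F_0\le C$. Conditioning on $\zeta$ and averaging over the gates of each type,

$$F_{\rm w}=\mathbb E\psi(H+2K)+\frac{F_0}2,\qquad0\le F_{\rm e}-\frac{\mathbb E[N\Psi]}{2k}\le F_0,\qquad0\le F_{\rm o}-\frac{\mathbb E[M\Psi]}k\le F_0 .$$

By (3.6) and Lemma 3.3(1), we have pointwise

$$\psi(H+2K)\le\frac C{K^2},\qquad N\Psi\le\frac C{g^2},\qquad M\Psi\le\frac{Cn\,\mathbf 1(M\ge1)}{1+N}.$$

For lower bounds, restrict the three expectations to $\{N=0\}$, $\{N=1\}$ and $\{N=0,M=1\}$ respectively. On these events the integrands are at least $\psi(3K)$, $\psi(2g)$ and $\psi(0)$. With Lemma 3.3 and (3.9), this yields

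$$\frac c{K^2}\le F_{\rm w}\le\frac C{K^2},\qquad\frac c{kn^2g^2}\le F_{\rm e}\le\frac C{kg^2},\qquad\frac c{kn^4}\le F_{\rm o}\le\frac C{kn^3}.$$

Since $\alpha\le1/(kn^5)$, we also have

$$\frac c{kn^4}\le\alpha F+(1-\alpha)F_{\rm o}\le\frac C{kn^3}.\tag{3.11}$$

**Step 5: solving the equations.** For large $n$, the left sides of (3.10) have the following signs.

* The first is positive at $K=\sqrt k$ and negative at $K=n^3\sqrt k$.
* The second is positive at $g=1$ and negative at $g=n^3$.
* The third is negative at $\gamma=\sqrt\nu$. It is positive at $\gamma=1$ because $\nu\le1/(kn^5)$.

By (F2), the system has a solution. At that solution (3.11) gives $\gamma^2\ge c\nu kn^3$, and (3.7) finishes the proof. ∎

**Proof of Theorem 2.5.** We may assume $\delta\le\nu$.

Suppose first that $\kappa$ exceeds a large absolute constant. Take the largest $n$ with $kn^5\le\kappa$. Then $kn^5\ge\kappa/64$, $\ 3k+2\le m_0$, and $n+4\le\log_2\kappa$. Lemma 3.4 gives a stationary predictor for $\mathcal D_\rho$ with

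$$\mathbb P(y^*h_\theta<0)\ge c_1\sqrt{\kappa\nu}/\log^5(2\kappa).$$

For bounded $\kappa$, Lemma 3.2 gives the same conclusion with $c_1$ depending on $\bar\alpha$.

The flipped mass is at most $2\nu$. So Lemma 3.1 produces a trap whose level is at least the displayed bound minus $3\nu$. The function $\sqrt\kappa/\log^5(2\kappa)$ is bounded away from zero on $[1,\infty)$. For small $\nu$, the subtraction therefore costs at most a factor of two. ∎

For the upper bound we use the comparison matrix and norm estimate of Frei et al. (2021a), who build on Brutzkus et al. (2018). The improvement comes from weighting each error by its margin and from pairing $x$ with $-x$.

**Proof of Theorem 2.6.** Let $V$ have rows $a_jv^*$, so that $\|V\|=1$. Write $Z=\langle v^*,x\rangle$ and $G_0=\|W^{(0)}\|$, and define

$$\bar\sigma_t(x)=\frac1m\sum_j\sigma'(\langle w_j^{(t)},x\rangle),\qquad A_t=\{x:Zf_x(W^{(t)})\le0\}.$$

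Then $\langle\nabla f_x(W^{(t)}),V\rangle=\bar\sigma_tZ$. Checking $y=\operatorname{sgn}Z$ and $y\ne\operatorname{sgn}Z$ separately,

$$s(-yf_x(W^{(t)}))\,y\,\bar\sigma_tZ\ge\tfrac12\bar\sigma_t|Z|\mathbf 1_{A_t}-\tfrac32|Z|\mathbf 1(y\ne\operatorname{sgn}Z).\tag{3.12}$$

Since $\langle\nabla f_x(W),W\rangle=f_x(W)$ and $zs(-z)\le1$, each step increases $\mathbb E\|W^{(t)}\|^2$ by at most $2\eta+\eta^2B_X^2\le3\eta$. Hence $\mathbb E\langle W^{(T)}-W^{(0)},V\rangle\le2G_0+\sqrt{3\eta T}$. Summing (3.12) gives

$$\frac1T\sum_{t<T}\mathbb E[\bar\sigma_t|Z|\mathbf 1_{A_t}]\le3\nu+\frac{4G_0}{\eta T}+2\sqrt{\frac3{\eta T}}\le4\nu.\tag{3.13}$$

Now condition on $W^{(t)}$. We claim that

$$\mathbb E[|Z|\mathbf 1_{A_t}]\le\kappa_+\mathbb E[\bar\sigma_t|Z|\mathbf 1_{A_t}].$$

The factor $1/\alpha$ always suffices, because $\bar\sigma_t\ge\alpha$. For a symmetric marginal, let $D$ be the set on which every $\langle w^{(t)}_j,x\rangle$ is negative. Off $D$ we have $\bar\sigma_t\ge1/m$. For $x\in D$ we have $f_x=-\alpha f_{-x}$. So $x\mapsto-x$ carries $A_t\cap D$ into $A_t\cap\{\bar\sigma_t=1\}$, and the factor $m+1$ suffices.

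Finally,

$$\mathbb E[|Z|\mathbf 1_{A_t}]\ge\int_0^\infty(\mathbb P(A_t)-2U\tau)_+\,d\tau=\frac{\mathbb P(A_t)^2}{4U}.$$

By (3.13), the average of $\mathbb E[\mathbb P(A_t)^2]$ is at most $16U\kappa_+\nu$. Jensen's inequality and $\mathrm{err}(W^{(t)})\le\mathsf{OPT}+\mathbb P(A_t)$ give the result. ∎

Theorem 2.8 is proved in Appendix C.

## 4 Discussion

The guarantee of Frei, Cao and Gu can be improved by replacing $\alpha^{-1}$ with $\alpha^{-1/2}$, and for symmetric inputs with $\min\{m,1/\alpha\}^{1/2}$. Beyond this, only logarithmic factors can be gained, even on Gaussian inputs. The traps remain local minima if the output weights are also trainable, since a small change in $a_j$ can be absorbed by rescaling $w_j$.

Our lower bounds concern the cross-entropy loss and an adversarially chosen open set of initializations. They apply to step sizes below a threshold that depends on the instance, which we have not estimated. They do not exclude better guarantees for random initialization, for other losses, or for specially chosen large steps. We also leave open the correct power of $\log\kappa$, and whether traps of the same level exist under exactly random classification noise.

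## Appendix A: Proof of Lemma 3.3

Let $\xi^*=\operatorname{sgn}(z)$ and $D=\|z\|_1/n$. The value $\langle\xi,z\rangle/n$ equals $D$ at $\xi^*$. At every other vertex it is at most $D-2\min_i|z_i|/n$.

(1) Let $\Gamma$ be the set of vertices, of either parity, with $(x_3+x_4)/2+\langle\xi,z\rangle/n>0$. It has $M$ odd elements. It has at most $N$ even elements, because $\max(x_3,x_4)\ge(x_3+x_4)/2$. Moving a vertex toward $\xi^*$ increases $\langle\xi,z\rangle$, so $\Gamma$ is connected in the hypercube. If $|\Gamma|\ge2$, every odd element thus has an even neighbor in $\Gamma$, and $M\le nN$. Otherwise $M\le1$.

(2) Let $G=\{D\le2,\ \min_i|z_i|\ge1/(10n)\}$. Markov's inequality and a union bound give $\mathbb P(G)\ge1-0.4-0.08>1/2$. The parity of $\xi^*$ is uniform and independent of $(|z_i|)_i$. Put $I=(-D,-D+1/(5n^2))$. On $G$, this interval has Gaussian measure at least $cn^{-2}$, and the following hold.

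* If $x_3,x_4<-2$, then $N=0$.
* If $\xi^*$ is even, $x_3\in I$ and $x_4<-2$, then $N=1$.
* If $\xi^*$ is odd and $x_3,x_4\in I$, then $N=0$ and $M=1$.

The three bounds follow by independence.

(3) For $1\le j\le n$, let $S_j$ be the sum of the $j$ smallest $|z_i|$. Take $j$ disjoint blocks of $\lfloor n/j\rfloor$ coordinates. Then $S_j$ is at most the sum of the block minima of $|z_i|$. Since $\mathbb P(|z_1|>t)\le e^{-ct}$, each minimum has $L^2$ norm at most $Cj/n$. Hence $\mathbb ES_j^2\le Cj^4/n^2$.

Changing the signs of $\xi^*$ within the $j$ smallest coordinates yields $2^{j-1}$ even vertices with $\langle\xi,z\rangle/n\ge D-2S_j/n$. So $N<2^{j-1}$ forces $x_3+D\le2S_j/n$ and $x_4+D\le2S_j/n$. Also, $M\ge1$ forces $(x_3+D)+(x_4+D)>0$. Together these confine $(x_3,x_4)$ to a square of side $4S_j/n$. Therefore

$$\mathbb P(M\ge1,\ N<2^{j-1})\le Cj^4n^{-4}.$$

Splitting the values of $N$ dyadically,

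$$\mathbb E\frac{\mathbf 1(M\ge1)}{1+N}\le\sum_{j=1}^n2^{2-j}\,Cj^4n^{-4}+\frac1k\le Cn^{-4}.\qquad∎$$

## Appendix B: Proof of Proposition 2.4

We use an exponential drift argument in the manner of Hajek (1982). Decrease $\mu$ so that $\mu R^2\le1$. Put $D_t=\|W^{(t)}-W^*\|^2$ and $Y_t=(D_{t+1}-D_t)/\eta_t$, and let $\mathbb E_t$ condition on the past. If $D_t\le R^2$ and $\eta_t\le1$, then

$$|Y_t|\le2R\|x_t\|+\|x_t\|^2,\qquad\mathbb E_tY_t\le\eta_td-2\mu D_t.$$

By $e^z\le1+z+z^2e^{|z|}$ and Gaussian integrability, there is $C_0=C_0(R,d)$ such that

$$\mathbb E_te^{\lambda Y_t}\le1+\lambda(\eta_td-2\mu D_t)+C_0\lambda^2\qquad(0<\lambda\le1/4).$$

Fix such a $\lambda$ with $C_0\lambda\le\mu R^2/4$, and set $\eta_*=\min\{\mu R^2/(4d),\,3\lambda R^2/4\}$. If $\eta_0>\eta_*$, the claimed bound exceeds one. Otherwise $\mathbb E_te^{\lambda Y_t}\le1+2\lambda\mu(R^2/4-D_t)$. This is at most $2$, and it is at most $1$ when $D_t\ge R^2/4$.

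Let $\tau$ be the first time at which $D_t>R^2$. Define $Z_t=\exp(\lambda(D_t-R^2)/\eta_t)$ for $t<\tau$, and $Z_t=1$ for $t\ge\tau$. Because the step sizes do not increase, $Z_{t+1}\le Z_te^{\lambda Y_t}$ for $t<\tau$. If also $D_t\le R^2/4$, then $Z_t\le e^{-\eta_*/\eta_t}$. In all cases, therefore,

$$\mathbb E_tZ_{t+1}\le Z_t+e^{-\eta_*/\eta_t}.$$

Since $Z_0\le e^{-\eta_*/\eta_0}$, we get $\mathbb P(\tau\le T)\le\mathbb EZ_T\le2\sum_{t<T}e^{-\eta_*/\eta_t}$. Before time $\tau$, every iterate has error at least $\beta$. ∎

## Appendix C: Proof of Theorem 2.8

We choose $\omega,A,\tau>0$ and an integer $k$ below, in that order, and set $k_0=5k$. Use coordinates $(x_1,x_2,x_3,z_1,\dots,z_k)$. Take two gates $x_2\pm\omega x_3$ with $(1-\alpha)\theta_u=2Ae_1$, and $k$ gates $x_2+\tau z_j$ with $(1-\alpha)\theta_u=-Ae_1/k$. Let $N$ and $M$ count the open gates of the two types. Then

$$h_\theta=x_1H,\qquad H=A\Big(\frac{3\alpha}{1-\alpha}+2N-\frac Mk\Big).$$

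For $\alpha\le1/(5k)$, we have $A\le H\le5A$ on $\{N\ge1\}$, and $H<0$ on $\{N=0,M\ge1\}$.

Let $\bar r=\mathbb E[r|x_1|\mid H]/\mathbb E|x_1|\in(0,1)$, and flip labels with probability

$$\varrho=\bar r\,\mathbf 1(N\ge1)+\lambda_0+\lambda_1\operatorname{sgn}(x_2)\mathbf 1(N=1).$$

Neither $\varrho$ nor the gates involve $x_1$. By reflection in $x_1$, condition (3.3) reduces to $\mathbb E[(\bar r-\varrho)\sigma'(\langle u,x\rangle)]=0$.

On $\{N=1\}=\{|x_2|<\omega|x_3|\}$, the states of the first two gates depend only on $x_3$. So $\lambda_1$ drops out of their equations. All $k+2$ equations are then solved by

$$\lambda_0=\frac{2\alpha}{1+\alpha}\mathbb E[\bar r\,\mathbf 1(N=0)],\qquad\lambda_1=\frac{\mathbb E[\bar r\,\mathbf 1(N=0,\ x_2+\tau z_1>0)]}{\mathbb E[\operatorname{sgn}(x_2)\mathbf 1(N=1,\ x_2+\tau z_1>0)]}.$$

The numerator of $\lambda_1$ is at most $\mathbb P(x_2<0<x_2+\tau z_1)$, which tends to zero with $\tau$. The denominator tends to $\mathbb P(N=1)/2$. Hence $\lambda_1\to0$ as $\tau\to0$, uniformly in $k$ and $\alpha$.

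Now make the choices.

1. Take $\omega$ so small that $\mathbb P(N=0)>1/2-\varepsilon/4$.
2. Take $A$ so large that $\bar r\le\varepsilon/8$ on $\{N\ge1\}$. On this event, also $\bar r\ge c_A$ for some $c_A>0$ depending only on $A$.
3. Take $\tau$ so small that $0\le\lambda_1\le c_A$.
4. Take $k\ge4/\varepsilon$ so large that $\mathbb P(N=0,M\ge1)>1/2-\varepsilon/4$. This is possible because $\mathbb P(M=0)\to0$ as $k\to\infty$.

Then $0\le\lambda_0\le2\alpha\le\varepsilon/8$, and so $0\le\varrho\le\varepsilon/2$. Lemma 3.1 with $\delta=\varepsilon/4$ gives a distribution with $\mathsf{OPT}\le\varepsilon$ and a trap of level $1/2-\varepsilon$. ∎
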